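\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\begin{center}
{\Large\textbf{The Long-Run Law of Online Parameter Inference\\ with Finitely Many Particles}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study online algorithms which learn the static parameter of a state-space model by passing $N$ particles from one block of data to the next through a kernel density estimate. We find the long-run law of the output for every fixed $N$. Under strong mixing assumptions, if the bandwidths vanish and are not square summable, then the particles collapse to a random point whose law converges to the invariant law of a diffusion. The limit depends on neither the prior nor the bandwidths. The drift of the diffusion is $N\nabla\ell/(1+\sigma^2)$ to leading order, where $\ell$ is the log-likelihood per block and $\sigma^2$ is the asymptotic variance per block of the particle likelihood estimate. If $\ell$ has non-degenerate critical points and one local maximum, with Hessian $-J$, then the limit is asymptotically Gaussian with covariance $(1+\sigma^2)J^{-1}/(2N)$. Thus an infinite stream of data is worth only $2N/(1+\sigma^2)$ blocks. The results apply to filters with artificial parameter dynamics, nested particle filters and iterated filtering.
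\end{abstract}

\section{Introduction}

In a state-space model a hidden Markov chain, with transition density $f_\theta(x'|x)$, is observed through a density $g_\theta(y|x)$. We wish to learn the $d$-dimensional static parameter $\theta$ as the data arrive, at a cost per observation which stays bounded; see \cite{kantas} for a survey. The SMC$^2$ algorithm \cite{chopin} targets the exact posterior, but its cost grows because it revisits old data.

A common way to bound the cost is to discard the old data and keep only a kernel density estimate built from the current particles. Zhou and Jasra \cite{zhou} do this once per block of observations. They bound the bias which remains as $N\to\infty$, and leave the error at finite $N$ as an open problem. The same device, in the form of artificial noise on $\theta$, underlies self-organizing state-space models \cite{kitagawa}, nested particle filters \cite{nested} and iterated filtering \cite{ionides}.

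The long-time theory of these methods mostly concerns infinitely many particles. In that case suitable vanishing bandwidths give consistent estimates of $\theta$ \cite{gerber,chen}. The Monte Carlo error bounds of \cite{chen} have constants whose growth in time is unknown, and it is conjectured there that they stay bounded when the bandwidth vanishes slowly. The time-uniform bounds of \cite{uniform} assume that the posterior of $\theta$ forgets its initial condition geometrically fast. We make no such assumption.

This article determines what the algorithm converges to when it is run indefinitely with a fixed $N$. There are three main results.
\begin{enumerate}
\item For every $N\geq2$ the output has a non-degenerate limit law $\mu_N$, which is the same for all priors and all slowly vanishing bandwidths (Theorem \ref{theo:limit}).
\item The law $\mu_N$ is invariant for a diffusion whose drift is $N_e\nabla\ell$ up to logarithmic terms. Here $N_e$ is the mean coalescence time of two particles, and $N_e=N/(1+\sigma^2)+\mathcal{O}(\sqrt N)$ (Theorem \ref{theo:drift}).
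\item If $\ell$ has non-degenerate critical points and a single local maximum $\theta_\star$, then for large $N$ (Theorem \ref{theo:gauss})
\begin{equation}\label{eq:main}
\mu_N\approx\mathcal{N}\Big(\theta_\star,\ \frac{1+\sigma^2(\theta_\star)}{2N}\,J^{-1}\Big),\qquad J=-\nabla^2\ell(\theta_\star).
\end{equation}
\end{enumerate}
In a regular, well-specified model the exact posterior after $n$ blocks has covariance about $J^{-1}/n$. So \eqref{eq:main} gives the exact rate at which particles are exchanged for data.

Section \ref{sec:algo} describes the algorithm and related work, and Section \ref{sec:theory} states the results. Section \ref{sec:ex} gives three examples and Section \ref{sec:summary} concludes. The proofs are in the appendix.

\section{Algorithm}\label{sec:algo}

\subsection{Notations}

To avoid boundary effects, $\Theta$ is a flat $d$-dimensional torus, with distance $|\theta-\theta'|$. The state space $\mathsf{X}$ carries a reference probability $\lambda$, and $\gamma$ is the standard normal law on $\mathbb{R}^d$. For a measure $\mu$ and a kernel $Q$ we write $\mu(f)=\int f\,d\mu$ and $Qf(x)=\int Q(x,dx')f(x')$. The data used at step $n$ are $Y_n$, which may be a block of observations. Expectation given the whole sequence $Y$ is $\E_Y$, and $\|\cdot\|_2$ is the $\mathbb{L}_2$ norm. The constants $c,C>0$ may change from line to line.

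\subsection{General Algorithm}

The algorithm is specified by $N\geq 2$, deterministic bandwidths $h_n\geq0$ and a positive function $q_y(\theta,\theta',x,x')$. The particles $(\theta_0^i,x_0^i)$, $1\le i\le N$, are drawn independently from any initial law. At step $n\geq1$ one draws $N$ conditionally independent triples $(a_n^i,\xi_n^i,x_n^i)$ from the law of $(a,\xi,x)$ proportional to
\begin{equation}\label{eq:algo}
q_{Y_n}\big(\theta_{n-1}^a,\ \theta_{n-1}^a+h_n\xi,\ x_{n-1}^a,\ x\big)\,\gamma(d\xi)\lambda(dx),\qquad a\in\{1,\dots,N\},
\end{equation}
and sets $\theta_n^i=\theta_{n-1}^{a_n^i}+h_n\xi_n^i$. We call particle $(n-1,a_n^i)$ the parent of $(n,i)$. The output and its diameter are
$$
\pi_n^N=\frac1N\sum_{i=1}^N\delta_{\theta_n^i},\qquad \diam_n=\max_{i,j}|\theta_n^i-\theta_n^j|.
$$
The following are special cases.
\begin{itemize}
\item[(i)] \emph{Block algorithm.} For a block $y=y_{1:T}$, and with $x_0=x$, $x_T=x'$, let
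$$
q_y=\int\prod_{k=1}^Tf_{\theta'}(x_k|x_{k-1})g_{\theta'}(y_k|x_k)\,\lambda^{\otimes (T-1)}(dx_{1:T-1}).
$$
Then \eqref{eq:algo} is the kernel density estimate updated by the new block. This is the approximate target of \cite{zhou} with $N_x=1$, sampled exactly.
\item[(ii)] \emph{Artificial dynamics.} The choice $q_y=g_\theta(y|x)f_{\theta'}(x'|x)$ gives the bootstrap filter with Gaussian parameter noise and multinomial resampling. On periodically repeated data it gives iterated filtering.
\item[(iii)] \emph{Nested filter.} Let $x$ be an inner system of $N_x$ state particles. Let $q_y$ be the mean weight of that system under $\theta$, times the density of its next value when it is resampled and then propagated under $\theta'$. This is the filter of \cite{nested} with a Gaussian kernel.
\end{itemize}

\subsection{Related Ideas}

Our results have a counterpart in population genetics, where $\theta$ is a trait and the kernel is mutation. Stationary laws in which fitness is raised to a power proportional to the population size appear in \cite{lande,sella}. A diffusion driven by the gradient of a fixation probability is derived in \cite{champagnat} for rare mutations, and such gradients are expressed through coalescence times in \cite{rousset}. In our setting every particle mutates at every step. Its fitness depends on an inherited hidden state and on a random environment, so it is not clear beforehand that the drift involves the marginal likelihood at all.

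We analyse the genealogy conditionally on the particle locations, as in \cite{backward,koskela}. The latter article obtains Kingman's coalescent on a random time scale, whereas we need the mean coalescence time in terms of the model. A link between coalescence and the variance of likelihood estimates is exploited in \cite{lee}. The functions $H_n$ below are those of \cite{twisted}.

\section{Theoretical Results}\label{sec:theory}

\begin{itemize}
\item[(\textbf{A1})] There is an $\epsilon\in(0,1)$ with $\epsilon\leq q\leq1/\epsilon$. The first and second derivatives of $q$ in $(\theta,\theta')$ exist and are uniformly bounded.
\item[(\textbf{A2})] The sequence $(Y_n)_{n\in\mathbb{Z}}$ is stationary. There are an integer $p\geq1$, $C<\infty$ and $\rho<1$ such that, for all $k\geq1$ and measurable $|F|\leq1$,
$$
\Big|\E\Big[\frac1p\sum_{j=0}^{p-1}F(Y_{k+j:\infty})\,\Big|\,Y_{-\infty:0}\Big]-\E[F(Y_{1:\infty})]\Big|\leq C\rho^k .
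$$
If $p>1$, the bandwidths are non-increasing.
\end{itemize}
In (i)--(iii), (A1) holds if $f_\theta$ and $g_\theta$ are bounded above and below and have two bounded derivatives in $\theta$. Stationary data from such a model satisfy (A2) with $p=1$, but the model need not be well specified. Periodic data with a uniformly random phase satisfy (A2) with $p$ equal to the period.

Fix $\theta$ and put $Q_n(x,dx')=q_{Y_n}(\theta,\theta,x,x')\lambda(dx')$. The following limits exist \cite{delmoral,twisted}:
$$
\ell(\theta)=\lim_{n}\frac1n\E[\log\lambda(Q_1\cdots Q_n1)],
$$
$$
\eta_n(f)=\lim_k\frac{\lambda(Q_{n-k}\cdots Q_nf)}{\lambda(Q_{n-k}\cdots Q_n1)},\qquad
H_n=\lim_k\frac{Q_{n+1}\cdots Q_{n+k}1}{\eta_n(Q_{n+1}\cdots Q_{n+k}1)}.
$$
In (i)--(iii), $\ell$ is the exact log-likelihood of the model per step. In (iii) this is because the inner likelihood estimate is unbiased. Set
$$
\sigma^2(\theta)=\E[\eta_0(H_0^2)]-1\geq0 .
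$$
By the usual variance formula \cite[Chapter 9]{delmoral}, this is the growth per step of the asymptotic relative variance of the particle likelihood estimate.

By the \emph{frozen system} at $\theta$ we mean \eqref{eq:algo} with $h_n\equiv0$ and all parameters equal to $\theta$, which is an ordinary particle filter. Its states have transition density at least $\epsilon^{2N}$ with respect to $\lambda^{\otimes N}$. Given $Y$, it therefore has a unique version indexed by $n\in\mathbb{Z}$, and this version is jointly stationary with $Y$. Let $N_e(\theta)$ be the expected number of steps back to the most recent common ancestor of two distinct particles in this version.

\subsection{Limit Law}

We first record that no tuning of the bandwidth gives consistency.

\begin{prop}\label{prop:incons}
Assume (A1) and that $\theta_0^1$ has no atoms. For each $N$ and $\theta_\star\in\Theta$ there is a $c>0$ such that $\E_Y[\pi_n^N(|\cdot-\theta_\star|^2)]\geq c$ for all $n$, all data and all bandwidth sequences.
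\end{prop}

A diffusion on $\Theta$ with continuous drift and identity diffusion matrix is uniformly ergodic, and its invariant law is equivalent to Lebesgue measure. The next theorem and Proposition \ref{prop:incons} are proved in Appendix \ref{app:limit}.

\begin{theorem}\label{theo:limit}
Assume (A1-2) and fix $N\geq2$. There is a continuous $b_N:\Theta\to\mathbb{R}^d$, determined by $q$, $N$ and the law of $Y$, with the following property. Let $\mu_N$ be the invariant law of
\begin{equation}\label{eq:sde}
d\vartheta_s=b_N(\vartheta_s)\,ds+dW_s .
\end{equation}
For each continuous $\varphi$ and $\delta>0$ there are $\bar h>0$ and $\bar s<\infty$ such that
$$
\E\big|\E_Y[\pi_n^N(\varphi)]-\mu_N(\varphi)\big|+\E[\diam_n]\leq\delta
$$
whenever $\max_{m<k\leq n}h_k\leq\bar h$ and $\sum_{k=m+1}^nh_k^2\geq\bar s$ for some $0\leq m<n$. In particular, the left side tends to zero if $h_n\to0$ and $\sum_nh_n^2=\infty$.
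\end{theorem}

\begin{rem}
The theorem covers $h_n=n^{-\alpha}$ for $0<\alpha\leq1/2$, and also a small constant bandwidth. With vanishing bandwidths, each run eventually reports no uncertainty about $\theta$. Yet two runs on the same data return asymptotically independent draws from $\mu_N$.
\end{rem}

\subsection{Drift}

The following result is proved in Appendix \ref{app:drift}. It needs no identifiability assumption.

\begin{theorem}\label{theo:drift}
Assume (A1-2). There is a $C<\infty$ such that, for all $N\geq2$ and $\theta\in\Theta$,
$$
|b_N(\theta)-N_e(\theta)\nabla\ell(\theta)|\leq C(\log N)^{3/2},\qquad
\Big|N_e(\theta)-\frac{N}{1+\sigma^2(\theta)}\Big|\leq C\sqrt N .
$$
\end{theorem}

\begin{rem}
It is essential that the first error is $o(\sqrt N)$. An error of order $\sqrt N$, the size of ordinary Monte Carlo fluctuations here, could shift $\mu_N$ by an amount comparable to its width.
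\end{rem}

\subsection{Error}

\begin{itemize}
\item[(\textbf{A3})] The function $\ell$ is twice continuously differentiable, its critical points are non-degenerate, and it has exactly one local maximum $\theta_\star$. We write $J=-\nabla^2\ell(\theta_\star)$.
\end{itemize}
Saddle points and minima are allowed. The proof of the next result is in Appendix \ref{app:gauss}.

\begin{theorem}\label{theo:gauss}
Assume (A1-3). There are $c,C>0$ such that $\mu_N(\exp\{cN|\cdot-\theta_\star|^2\})\leq C$ for all $N\geq 2$. Under $\mu_N$, as $N\to\infty$,
$$
\sqrt N(\theta-\theta_\star)\ \Rightarrow\ \mathcal{N}\Big(0,\frac{1+\sigma^2(\theta_\star)}{2}J^{-1}\Big).
$$
Consequently, if $h_n\to0$ and $\sum_nh_n^2=\infty$, then
$$
\lim_{N\to\infty}\lim_{n\to\infty}N\,\E[\pi_n^N(|\cdot-\theta_\star|^2)]=\frac{1+\sigma^2(\theta_\star)}{2}\,\mathrm{tr}(J^{-1}).
$$
\end{theorem}

\begin{rem}
In case (i), $J$ is proportional to $T$ and $\sigma^2$ does not depend on $T$, so the long-run precision is that of $2NT/(1+\sigma^2)$ observations. In case (iii), no fixed number of inner particles gives more than that of $2N$ observations. Changing the covariance matrix of the kernel does not change \eqref{eq:main}, as a linear change of variables shows.
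\end{rem}

\begin{rem}
The long-run error has the order $N^{-1/2}$ conjectured in \cite{chen}. The conjecture there also asks that the transient term vanish uniformly in $N$, which we do not prove.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{No hidden state}

Let $q_y=g_\theta(y)$. In the frozen system parents are uniform, so in formula \eqref{eq:formula} below $D_0(j,l)=N$ for $j\neq l$. Also $S_1^j=(n_j-1)\nabla\log g_\theta(Y_1)$, where $n_j$ is the number of children of $j$. Particle $j$ is the eventual ancestor with conditional probability $n_j/N$, and $\E[n_j^2]=2-1/N$. Hence $b_N=(N-1)\nabla\ell$, and for every $N$
$$
\mu_N(d\theta)\propto\exp\{2(N-1)\ell(\theta)\}\,d\theta .
$$
This has the form found in \cite{sella} for rare mutations.

\subsection{Iterated filtering}

Take a data set $y_{1:p}$ with likelihood $\mathsf{L}(\theta)$. Run (ii) through it repeatedly, redrawing the states after each pass from an initial density which satisfies the same bounds as $f_\theta$. Let $Y_n$ record the position within the pass. Each phase has positive probability, so Theorem \ref{theo:limit} holds for a fixed phase.

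Here $p\ell=\log\mathsf{L}$, and $\theta_\star$ is the maximum likelihood estimate. Moreover $p\sigma^2(\theta_\star)=v$, where $v/N$ is the asymptotic variance of the log-likelihood estimate from one pass at $\theta_\star$. Under (A3), Theorem \ref{theo:gauss} shows that under $\mu_N$
$$
N\{\log\mathsf{L}(\theta_\star)-\log\mathsf{L}(\theta)\}\ \Rightarrow\ \frac{p+v}{4}\,\chi^2_d .
$$
So slowly cooled iterated filtering falls short of the maximum by about $d(p+v)/(4N)$ on average, even after infinitely many passes.

\subsection{Two local maxima}

Let $\Theta=\mathbb{R}/\mathbb{Z}$, and let $q$ be unchanged by $(\theta,\theta')\mapsto(-\theta,-\theta')$. Then $b_N$ is odd, so $\mu_N$ has density proportional to
$$
\exp\Big\{2\int_0^\theta b_N\Big\}=\exp\{2NU(\theta)+\mathcal{O}(\sqrt N)\},\qquad U(\theta)=\int_0^\theta\frac{\ell'}{1+\sigma^2}.
$$
The algorithm therefore maximizes $U$, whose global maximizer need not be that of $\ell$.

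For instance, in (ii) let the states be independent signs and let $y\in[0,1]$. With $m=(1-\delta)\sin^2(\pi\theta)$, put
$$
g_\theta(y|x)=1+\tfrac12\cos(2\pi(y-m))+\tfrac14x\chi(m)\sin(4\pi y),
$$
where $\chi\not\equiv0$ is smooth, $[0,1]$-valued and supported in $(0,1/2)$. Generate the data at $\theta=0$. Then $\ell=\text{const}+c\cos(2\pi m)$ with $c>0$, and $\sigma^2>0$ exactly where $\chi(m)>0$. As a function of $m$, $U$ decreases on $[0,1/2]$, increases on $[1/2,1]$ and is positive at $1$. For small $\delta>0$, $\mu_N$ thus concentrates at the wrong value $\theta=1/2$.

\section{Summary}\label{sec:summary}

We have found the long-run law of kernel-based online parameter inference with $N$ particles, and the exact constant in its error. The constant depends on the algorithm only through $\sigma^2$, which can be estimated from ordinary particle filter runs.

The analysis assumes strong mixing, a periodic parameter space and deterministic Gaussian kernels. It also assumes conditionally independent draws at each step, so it does not cover adaptive resampling or the dependence created by the particle MCMC moves within a block in \cite{zhou}. We let $n$ grow before $N$ and give no rate in $n$. It would be of interest to know whether the constant in Proposition \ref{prop:incons} can be taken of order $1/N$ for data from the model.

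\appendix

\section{Proofs for the Limit Law}\label{app:limit}

In this appendix constants may depend on $N$, but not on the data or the bandwidths. Let $\F_n$ be generated by $Y$ and the particle system up to step $n$. Every particle counts as its own ancestor.

By (A1), at each step all particles choose the same parent with conditional probability at least $\delta_N=(\epsilon^2/N)^N$. Let $\kappa_k$ be the first time at which all particles share an ancestor at time $k$, and let $I_k$ be its index. Then $\kappa_k-k$ has geometric tails and $I_{k-1}=a_k^{I_k}$. We follow this surviving line. Put
$$
\vartheta_k=\theta_k^{I_k},\qquad\xi_k=\xi_k^{I_k},\qquad\nu_k(\varphi)=\E_Y[\varphi(\vartheta_k)],
$$
so that $\vartheta_k=\vartheta_{k-1}+h_k\xi_k$.

Let $\psi_t^l$ and $\tilde\psi_t^l$ be $(\nabla_\theta+\nabla_{\theta'})\log q_{Y_t}$ and $\nabla_{\theta'}\log q_{Y_t}$, evaluated at the transition into particle $(t,l)$. Define the bounded martingale differences
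$$
S_t^j=\sum_{l=1}^N\Big(\I\{a_t^l=j\}\psi_t^l-\E\big[\I\{a_t^l=j\}\psi_t^l\,\big|\,\F_{t-1}\big]\Big).
$$
Set $\Gamma_{k,k}^i=\tilde\psi_k^i$. For $t>k$, let $\Gamma_{k,t}^i$ be the sum of $S_t^j$ over those $j$ for which $(t-1,j)$ descends from $(k,i)$. Writing $\E^\theta$ for expectation in the frozen system, define
$$
\Gamma_k=\sum_{t=k}^{\kappa_k}\Gamma_{k,t}^{I_k},\qquad\beta_k(\theta)=\E_Y^\theta[\Gamma_k],\qquad b_N(\theta)=\E[\beta_0(\theta)].
$$
The sequence $(\beta_k)$ is a stationary function of $Y$.

\begin{proof}[Proof of Theorem \ref{theo:limit}]
Lemma \ref{lem:frozen} gives the continuity of $b_N$ and the bound on the diameter. It is then enough to bound $\E|\nu_n(\varphi)-\mu_N(\varphi)|$ for smooth $\varphi$. We may take $h_k=0$ for $k>n$, and $\bar h\leq1$.

Let $P_s$ be the semigroup of \eqref{eq:sde}. Choose $s_*>0$ with $\|P_s\varphi-\mu_N(\varphi)\|_\infty\leq\delta$ for $s\geq s_*$, and put $\bar s=s_*+2$. Write $s_k=\sum_{j=k+1}^nh_j^2$, and let $m'$ be the last index with $s_{m'}\geq s_*$. Then $s_{m'}\leq s_*+1$ and $m'-m\geq\bar h^{-2}$, so Lemma \ref{lem:frozen} applies to all $k>m'$.

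Take a smooth $\tilde b$ with $\|\tilde b-b_N\|_\infty\leq\delta'\leq1$. Let $u$ be the smooth solution of $\partial_su=\frac12\Delta u+\tilde b\cdot\nabla u$ with $u_0=\varphi$. Duhamel's formula gives
$$
\|\nabla u_s\|_\infty\leq\|\nabla\varphi\|_\infty+C\int_0^s(s-r)^{-1/2}\|\nabla u_r\|_\infty\,dr .
$$
So $\|\nabla u_s\|_\infty\leq C$ on $[0,\bar s]$, uniformly in $\delta'$. It\^o's formula then gives $\|u_s-P_s\varphi\|_\infty\leq C\delta'$ on that interval. Telescoping $\nu_k(u_{s_k})$ and using Lemma \ref{lem:frozen},
$$
\nu_n(\varphi)-\nu_{m'}(u_{s_{m'}})=\sum_{k=m'+1}^nh_k^2\,\nu_{k-1}\big((\beta_k-\tilde b)\cdot\nabla u_{s_k}\big)+o(1),
$$
where $o(1)$ refers to $\bar h\to0$. Replacing $\tilde b$ by $b_N$ costs $C\delta'$. Since $\delta$ and $\delta'$ are arbitrary, it remains to show, with $F_k=\beta_k-b_N$, that
\begin{equation}\label{eq:avg}
\E\Big|\sum_{k=m'+1}^nh_k^2\,\nu_{k-1}(F_k\cdot\nabla u_{s_k})\Big|=o(1).
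\end{equation}

The $F_k$ are bounded and equicontinuous. Up to an arbitrarily small uniform error we may replace $F_k$ by $\sum_r\chi_rF_k(\theta_r)$, for a finite smooth partition of unity $(\chi_r)$ and fixed points $\theta_r$. By Lemma \ref{lem:parts}, the sequence $k\mapsto\nu_{k-1}(\chi_r\nabla u_{s_k})$ has increments $\mathcal{O}(h_k^2+h_{k+1}^2)$, and hence bounded total variation. Summation by parts reduces \eqref{eq:avg} to
$$
\E\max_{j\leq n}\Big|\sum_{k=m'+1}^jh_k^2F_k(\theta_r)\Big|=o(1).
$$
These sums are Lipschitz in the bounded variable $s_j$. It therefore suffices to bound each of them in $\mathbb{L}_2$, uniformly in $j$.

Replace $F_k(\theta_r)$ by $\bar F_k=p^{-1}\sum_{i=0}^{p-1}F_{k+i}(\theta_r)$. This changes nothing if $p=1$, and costs $\mathcal{O}(\bar h^2)$ by monotonicity otherwise. By (A2), $\E[\bar F_0\cdot\bar F_k]\to0$; to see this, approximate $F_0(\theta_r)$ in $\mathbb{L}_2$ by a function of finitely many $Y_i$. For every $L$, the second moment of the sum is at most
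$$
CL\bar s\bar h^2+\bar s^2\sup_{k>L}|\E[\bar F_0\cdot\bar F_k]| .
$$
Letting $\bar h\to0$ and then $L\to\infty$ proves \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:incons}]
Take a smooth $\varphi$ which equals $|\theta-\theta_\star|^2$ near $\theta_\star$ and is positive elsewhere. Then $|\nabla\varphi|+|\nabla^2\varphi-2\,\mathrm{Id}|\leq C\sqrt\varphi$. Each $\xi_k^i$ has a bounded density, so $\E_Y|\xi_k|^2\geq\E_Y\min_i|\xi_k^i|^2\geq c$. With $u_k=\nu_k(\varphi)$, Lemma \ref{lem:parts} and the Cauchy--Schwarz inequality give
$$
u_k-u_{k-1}\geq h_k^2\big(c-C\sqrt{u_{k-1}}-Ch_k\big).
$$
Choose $u_*>0$ with $C\sqrt{u_*}\leq c/2$. For $h_k$ below a small enough $\bar h$, it follows that $u_k\geq\min(u_{k-1},u_*/2)$. For $h_k>\bar h$, each $\theta_k^i$ has a uniformly bounded density, so $u_k$ is bounded below. Also $u_0\geq\E\min_i\varphi(\theta_0^i)>0$. Hence $u_k$ has a uniform positive lower bound. Finally, $\varphi(\vartheta_k)\leq CN\pi_k^N(|\cdot-\theta_\star|^2)$.
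\end{proof}

\begin{lem}\label{lem:parts}
Assume (A1). Then $\E_Y[|\Gamma_k|^2+|\xi_k|^4]\leq C$, and for smooth $\varphi$
$$
\nu_k(\varphi)-\nu_{k-1}(\varphi)=h_k^2\,\E_Y\Big[\nabla\varphi(\vartheta_{k-1})\cdot\Gamma_k+\tfrac12\xi_k^\top\nabla^2\varphi(\vartheta_{k-1})\xi_k\Big]+\mathcal{O}(h_k^3\|\varphi\|_{C^3}).
$$
\end{lem}

\begin{proof}
We have $|\Gamma_k|\leq C(\kappa_k-k+1)$, and each $\xi_k^i$ has density at most $\epsilon^{-2}$ with respect to $\gamma$. This gives the moment bound. By Taylor's theorem it suffices to prove
\begin{equation}\label{eq:parts}
\E_Y[\nabla\varphi(\vartheta_{k-1})\cdot\xi_k]=h_k\E_Y[\nabla\varphi(\vartheta_{k-1})\cdot\Gamma_k].
\end{equation}

Fix $m>k$ and $i$. Consider the joint density of the triples $(a,\xi,x)$ up to step $m$, with respect to the product of counting measures, $\gamma$ and $\lambda$. A change in $\xi_k^i$ translates the parameters of the descendants of $(k,i)$, and no others. The gradient of the log-density in $\xi_k^i$ is therefore $h_k\sum_{t=k}^m\Gamma_{k,t}^i$. The centring terms in $S_t^j$ come from the normalizing constant of \eqref{eq:algo}, which at step $k$ does not involve $\xi_k^i$.

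Put
$$
Z_m^i=\I\{\kappa_k\leq m,\ I_k=i\}\,\nabla\varphi\big(\theta_{k-1}^{a_k^i}\big).
$$
This is a function of the parent indices and of variables before step $k$. Gaussian integration by parts gives
$$
\E_Y[Z_m^i\cdot\xi_k^i]=h_k\sum_{t=k}^m\E_Y[Z_m^i\cdot\Gamma_{k,t}^i].
$$
For $t>k$ the variable $Z_m^i\I\{\kappa_k<t\}$ is $\F_{t-1}$-measurable, and $\Gamma_{k,t}^i$ has conditional mean zero. So we may insert $\I\{\kappa_k\geq t\}$ in the $t$-th term. Summing over $i$ and letting $m\to\infty$ gives \eqref{eq:parts}, by dominated convergence.
\end{proof}

\begin{lem}\label{lem:frozen}
Assume (A1). The $\beta_k$ are bounded and equicontinuous, uniformly in $k$ and $Y$. There is a function $e(\bar h)$, tending to zero with $\bar h$, with the following property. If $k>1/\bar h$ and $h_j\leq\bar h$ for all $j>k-1/\bar h$, then $\E_Y[\diam_k]\leq e(\bar h)$ and
$$
\big|\nu_k(\varphi)-\nu_{k-1}(\varphi)-h_k^2\,\nu_{k-1}\big(\beta_k\cdot\nabla\varphi+\tfrac12\Delta\varphi\big)\big|\leq e(\bar h)h_k^2\|\varphi\|_{C^3}.
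$$
\end{lem}

\begin{proof}
With probability at least $1-(1-\delta_N)^M$, the particles have a common ancestor within the last $M$ steps. If the bandwidths at those steps are at most $\bar h$, the expected diameter is at most $C(1-\delta_N)^M+CM\bar h$. Taking $M=\lfloor\bar h^{-1/2}\rfloor$ shows that $\E_Y[\diam_{k-L}]\to0$ as $\bar h\to0$, for each fixed $L\geq0$.

Now let $\|\varphi\|_{C^3}\leq1$, fix $L\geq2$ and consider the expectation in Lemma \ref{lem:parts}. Restricting it to $\{\kappa_k\leq k+L\}$ costs $C(1-\delta_N)^{L/2}$. Condition on $\F_{k-L}$ and put $\theta=\theta_{k-L}^1$. What remains is an integral over the triples of the next $2L$ steps.

Compare this integral with the same one for the frozen system at $\theta$, started from $x_{k-L}^{1:N}$. Both densities are bounded by a constant $C_L$. By (A1), the densities, the terms $\Gamma_{k,t}^i$ and the derivatives of $\varphi$ differ between the two systems by at most
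$$
C_L\Big(\diam_{k-L}+\bar h+\bar h\sum_{t,i}|\xi_t^i|\Big),
$$
where the sum runs over these steps. So the two integrals differ by at most $C_L(\diam_{k-L}+\bar h)$.

In the frozen system, remove the restriction on $\kappa_k$ and pass to the version indexed by $\mathbb{Z}$. The second change costs $C(1-\epsilon^{2N})^{L-1}$. In that system the $\xi_t^i$ are standard normal and independent of the genealogy. The integral therefore becomes $\beta_k(\theta)\cdot\nabla\varphi(\theta)+\frac12\Delta\varphi(\theta)$.

The same comparison between two frozen systems gives
$$
|\beta_k(\theta)-\beta_k(\theta')|\leq C_L|\theta-\theta'|+Ce^{-cL},
$$
which is the equicontinuity. Boundedness follows from Lemma \ref{lem:parts}. As $\E_Y|\theta_{k-L}^1-\vartheta_{k-1}|\to0$, we may replace $\theta$ by $\vartheta_{k-1}$. Let $\bar h\to0$ and then $L\to\infty$ to conclude.
\end{proof}

\section{Proofs for the Drift}\label{app:drift}

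Here we work in the frozen system at $\theta$, and constants do not depend on $N$, $\theta$ or $Y$. Write $\eta_n^N$ for the empirical measure of $x_n^{1:N}$, $q_n$ for the density of $Q_n$, and $z_n=\eta_{n-1}(Q_n1)$. We use two standard consequences of (A1).
\begin{itemize}
\item[(F1)] \cite[Chapter 4]{delmoral}, \cite{twisted}. We have $Q_nH_n=z_nH_{n-1}$, $\eta_n(H_n)=1$ and $\epsilon^2\leq H_n\leq\epsilon^{-2}$. The limits defining $\eta_n$ and $H_n$ are attained at rate $C\rho^k$, in total variation and in supremum norm respectively. For $\eta_n$ this holds with any probability in place of $\lambda$.
\item[(F2)] \cite[Section 7.4]{delmoral}. For bounded $f$, $\E_Y|\eta_n^N(f)-\eta_n(f)|^2\leq C\|f\|_\infty^2/N$.
\end{itemize}
We take one $\rho\in[1-\epsilon^2,1)$ for both (F1) and (A2). Put $L=\lceil C_0\log N\rceil$, with $C_0$ so large that $N^2\rho^{L-1}\leq1$.

Given $Y$ and all the states, the parent indices are independent, and $a_n^i=j$ with probability
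$$
B_n(i,j)=\frac{q_n(x_{n-1}^j,x_n^i)}{\sum_lq_n(x_{n-1}^l,x_n^i)}\in\Big[\frac{\epsilon^2}N,\frac{1}{\epsilon^2N}\Big].
$$
In particular, $B_n$ contracts the $\ell_1$ distance between probability vectors by the factor $\rho$. Let $\tau_n(i,j)$ be the number of steps back to the most recent common ancestor of $(n,i)$ and $(n,j)$, with $\tau_n(i,i)=0$. Let $D_n(i,j)$ be its conditional mean given $Y$ and the states. This depends only on data and states up to time $n$. Finally set
$$
\bar D_n=\max_{i,j}D_n(i,j),\qquad\dot\ell_n=\eta_n(\dot Q_{n+1}H_{n+1})/z_{n+1},
$$
where $\dot Q_n$ is the gradient of $Q_n$ in $\theta$.

\begin{proof}[Proof of Theorem \ref{theo:drift}]
The gradient of $\log\lambda(Q_1\cdots Q_n1)$ is a sum of $n$ terms. By (F1), the $k$-th is $\dot\ell_{k-1}+\mathcal{O}(\rho^k+\rho^{n-k})$, uniformly in $\theta$. Hence $\nabla\ell=\E[\dot\ell_0]$. Propositions \ref{prop:score} and \ref{prop:coal}, with Lemma \ref{lem:decor}, now give
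$$
b_N=N_e\nabla\ell+\mathcal{O}(L^{3/2}),\qquad N=(1+\sigma^2)N_e+\mathcal{O}(\sqrt N).\qedhere
$$
\end{proof}

\begin{prop}\label{prop:score}
Assume (A1-2). Then $b_N=\E[\bar D_0\dot\ell_0]+\mathcal{O}(L^{3/2})$.
\end{prop}

\begin{proof}
\emph{Step 1: an exact formula.} As in Lemma \ref{lem:parts}, terms after time $\kappa_0$ have mean zero. So $b_N=\sum_{t\geq0}\E[\Gamma_{0,t}^{I_0}]$. By stationarity, and since $\E[S_1^j]=0$, the term $t=r+1$ equals
$$
\E\sum_j\I\{\tau_0(j,I_0)\leq r\}S_1^j=-\E\sum_j\I\{\tau_0(j,I_0)>r\}S_1^j .
$$
Given $Y$ and the states, $\tau_0$ is independent of $(I_0,S_1)$. Summing over $r\geq0$ gives
\begin{equation}\label{eq:formula}
b_N=\E[\tilde\psi_0^{I_0}]-\E\sum_jD_0(j,I_0)S_1^j .
\end{equation}

Put $\bar D=\bar D_{-L}$ and $R(j,l)=\bar D-D_0(j,l)$. By Lemma \ref{lem:depth},
\begin{equation}\label{eq:R}
R(l,l)=\bar D\leq CN,\qquad|R(j,l)|\leq CL\quad(j\neq l).
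\end{equation}
Since $\E[\bar DS_1^j]=0$, we have $b_N=\E[\Xi(I_0)]+\mathcal{O}(1)$, where
$$
\Xi(l)=\sum_jR(j,l)S_1^j=\sum_i\zeta^i(l),\qquad
\zeta^i(l)=R(a_1^i,l)\psi_1^i-\E[R(a_1^i,l)\psi_1^i|\F_0].
$$
Given $\F_0$ the $\zeta^i$ are i.i.d.~and centred. Each parent has probability at most $C/N$, so by \eqref{eq:R} the centring term is $\mathcal{O}(L)$, and
\begin{equation}\label{eq:zeta}
|\zeta^i(l)|\leq CN,\qquad\E[|\zeta^i(l)|^2|\F_0]\leq CN,\qquad\frac1N\sum_l|\zeta^i(l)|\leq CL .
\end{equation}

\emph{Step 2: replacing the surviving line by an average.} For $n\geq1$ let $\Xi_n^i$ be the value of $\Xi$ at the time-$0$ ancestor of $(n,i)$, and put
$$
A_n=\frac{\sum_iH_n(x_n^i)\Xi_n^i}{\sum_iH_n(x_n^i)}.
$$
Then $A_n=\Xi(I_0)$ for $n\geq\kappa_0$. Given $Y$, the states and $a_1^{1:N}$, the mean of $A_n$ for $n\geq L$ has the form $wB_L\cdots B_2\Xi_1$, with $w$ a probability vector. Since $|\Xi|\leq CN^2$, contraction gives
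\begin{equation}\label{eq:AL}
b_N=\E[A_L]+\mathcal{O}(1).
\end{equation}

The same conditioning and $B_2\leq C/N$ give $\E|\Xi_n^i|^2\leq C\max_j\E|\Xi(a_1^j)|^2$. This is at most $CN^2$, by \eqref{eq:zeta} after separating the term $\zeta^j$. For $n\geq2$, the identity $Q_nH_n=z_nH_{n-1}$ shows that the variables $H_n(x_n^i)(\Xi_n^i-A_{n-1})$ are i.i.d.~and centred given $\F_{n-1}$. Their average is $\eta_n^N(H_n)(A_n-A_{n-1})$. Therefore
\begin{equation}\label{eq:incr}
\E[\eta_n^N(H_n)(A_n-A_{n-1})|\F_{n-1}]=0,\qquad\|A_L-A_1\|_2\leq CL\sqrt N .
\end{equation}

\emph{Step 3: the first generation.} Define
$$
m_n=\E[\eta_n^N(H_n)|\F_{n-1}]=\frac{z_n\eta_{n-1}^N(H_{n-1})}{\eta_{n-1}^N(Q_n1)},\qquad f=\frac{\dot Q_1H_1}{z_1},\qquad\hat\ell=\frac{\eta_0^N(f)}{\eta_0^N(H_0)}.
$$
Then $\E[H_1(x_1^i)\psi_1^i|\F_0]=m_1\hat\ell$. With $K_{ij}=H_1(x_1^i)\zeta^j(a_1^i)$, put
$$
U=\eta_1^N(H_1)A_1=\frac1N\sum_{i,j}K_{ij}.
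$$
We argue conditionally on $\F_0$. The $K_{ii}$ are i.i.d., bounded by $CN$, and have mean $\bar Dm_1\hat\ell+\mathcal{O}(L)$.

For $i\neq j$, let $\bar K_j$ be the result of integrating particle $i$ out of $K_{ij}$. The $\bar K_j$ are i.i.d.~and centred. They are $\mathcal{O}(L)$ by the last bound in \eqref{eq:zeta}, so they contribute at most $CL\sqrt N$ to $U$ in $\mathbb{L}_2$. The remainders $K_{ij}-\bar K_j$ are centred in each of their two particles. They are thus orthogonal for distinct unordered pairs. As their second moments are at most $CN$, they contribute at most $C\sqrt N$. We have shown that
\begin{equation}\label{eq:U}
\E[U|\F_0]=\bar Dm_1\hat\ell+\mathcal{O}(L),\qquad\|U-\bar Dm_1\hat\ell\|_2\leq CL\sqrt N .
\end{equation}
Both $\eta_1^N(H_1)-m_1$ and, by (F2), $\hat\ell-\dot\ell_0$ are $\mathcal{O}(N^{-1/2})$ in $\mathbb{L}_2$. With \eqref{eq:incr}, this gives
\begin{equation}\label{eq:fluct}
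\|A_L-\bar D\dot\ell_0\|_2\leq CL\sqrt N .
\end{equation}

\emph{Step 4: from fluctuations to bias.} Let $M_n=\prod_{k=-L+1}^n\eta_k^N(H_k)/m_k$. Each factor has conditional mean one and conditional variance at most $C/N$. Hence $\|M_L-1\|_2\leq C\sqrt{L/N}$. By \eqref{eq:incr}, $(M_nA_n)_{n\geq1}$ is a martingale. Since $\bar D\dot\ell_0$ is $\F_{-L}$-measurable, \eqref{eq:fluct} yields
$$
\E[A_L]=\E[M_1A_1]-\E[(M_L-1)(A_L-\bar D\dot\ell_0)]=\E[M_1A_1]+\mathcal{O}(L^{3/2}).
$$
Now $M_1A_1=M_0U/m_1$, so $\E[M_1A_1]=\E[\bar DM_0\hat\ell]+\mathcal{O}(L)$ by \eqref{eq:U}. Conditioning one step at a time, and then using (F1),
$$
\E[M_0\hat\ell\,|\F_{-L}]=\frac{\eta_{-L}^N(Q_{-L+1}\cdots Q_0f)}{\eta_{-L}^N(Q_{-L+1}\cdots Q_0H_0)}=\dot\ell_0+\mathcal{O}(\rho^L).
$$
The result follows from \eqref{eq:AL}, because $\bar D\leq CN$ and $\bar D=\bar D_0+\mathcal{O}(L)$.
\end{proof}

\begin{prop}\label{prop:coal}
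Assume (A1-2). Then $\E[\bar D_0\,\eta_0(H_0^2)]=N+\mathcal{O}(\sqrt N)$.
\end{prop}

\begin{proof}
Let the row vector $\omega_n$ be the law of $I_n$ given $Y$ and all the states. Then $\omega_{n-1}=\omega_nB_n$, so all entries are at most $C/N$. By \eqref{eq:rec} and Lemma \ref{lem:depth},
$$
\omega_nD_n\omega_n^\top=1+\omega_{n-1}D_{n-1}\omega_{n-1}^\top-\sum_i(\omega_n^i)^2\big(\bar D_n+\mathcal{O}(1)\big).
$$
The two quadratic forms have equal expectations by stationarity. Hence
\begin{equation}\label{eq:kac}
\E\Big[\bar D_0\,N\sum_i(\omega_0^i)^2\Big]=N+\mathcal{O}(1).
\end{equation}

Compare $\omega_n$ with the probability vector $w_n^i=H_n(x_n^i)/(N\eta_n^N(H_n))$. We have
$$
N\eta_1^N(H_1)(w_1B_1)^j=\frac1N\sum_iH_1(x_1^i)\,NB_1(i,j).
$$
Given $\F_0$, this is an average of bounded i.i.d.~variables with mean $z_1H_0(x_0^j)/\eta_0^N(Q_11)$. With (F2), it follows that $\E|w_1B_1-w_0|_1\leq C/\sqrt N$, where $|\cdot|_1$ is the $\ell_1$ norm. By contraction,
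$$
\E|\omega_0-w_0|_1\leq\rho\,\E|\omega_1-w_1|_1+C/\sqrt N ,
$$
and stationarity gives $\E|\omega_0-w_0|_1\leq C/\sqrt N$.

Both vectors have entries at most $C/N$, and $N\sum_i(w_0^i)^2=\eta_0^N(H_0^2)/\eta_0^N(H_0)^2$. Using (F2) again,
$$
\E\Big|N\sum_i(\omega_0^i)^2-\eta_0(H_0^2)\Big|\leq C/\sqrt N .
$$
Insert this in \eqref{eq:kac} and use $\bar D_0\leq CN$.
\end{proof}

\begin{lem}\label{lem:depth}
Assume (A1). Then $\epsilon^2N\leq D_n(i,j)\leq\epsilon^{-2}N$ for $i\neq j$, and
\begin{equation}\label{eq:rec}
D_n(i,j)=\I\{i\neq j\}\big(1+(B_nD_{n-1}B_n^\top)(i,j)\big).
\end{equation}
The off-diagonal entries of $D_n$, all entries of $B_nD_{n-1}B_n^\top$, and $\bar D_{n-1}$ are within $C$ of $\bar D_n$.
\end{lem}

\begin{proof}
Two distinct lines merge in one step with probability $(B_nB_n^\top)(i,j)\in[\epsilon^2/N,\epsilon^{-2}/N]$. This gives the bounds, and conditioning on the first step gives \eqref{eq:rec}.

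Let $o_n$ be the range of the off-diagonal entries of $D_n$. All entries of $\tilde D=D_{n-1}+\bar D_{n-1}\mathrm{Id}$ lie in $[\bar D_{n-1}-o_{n-1},\bar D_{n-1}]$, and
$$
B_nD_{n-1}B_n^\top=B_n\tilde DB_n^\top-\bar D_{n-1}B_nB_n^\top .
$$
The entries of $\bar D_{n-1}B_nB_n^\top$ lie in $[0,\epsilon^{-4}]$. Each product $B_n(i,\cdot)\otimes B_n(j,\cdot)$ dominates $\epsilon^4$ times the uniform law on pairs. Hence $o_n\leq(1-\epsilon^4)o_{n-1}+\epsilon^{-4}$. As $(o_n)_{n\in\mathbb{Z}}$ is bounded, $o_n\leq\epsilon^{-8}$. The display now shows that all entries of $B_nD_{n-1}B_n^\top$ are within $C$ of $\bar D_{n-1}$. The remaining claims follow from \eqref{eq:rec}.
\end{proof}

\begin{lem}\label{lem:decor}
Assume (A1-2). If $F_n$ is $\dot\ell_n$ or $\eta_n(H_n^2)$, then $\E[\bar D_0F_0]=N_e\E[F_0]+\mathcal{O}(L)$.
\end{lem}

\begin{proof}
By stationarity and Lemma \ref{lem:depth},
$$
\E[\bar D_0F_0]=\frac1p\sum_{j=0}^{p-1}\E[\bar D_jF_j]=\E\Big[\E_Y[\bar D_{-2L}]\ \frac1p\sum_{j=0}^{p-1}F_j\Big]+\mathcal{O}(L).
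$$
The factor $\E_Y[\bar D_{-2L}]$ is a function of $Y_{-\infty:-2L}$. It is at most $CN$ and has mean $N_e+\mathcal{O}(1)$. By (F1), $F_j$ is within $C\rho^L$ of a fixed bounded function of $Y_{j-L:\infty}$. By (A2), the expectation therefore factorizes with error at most $CN\rho^L\leq C$.
\end{proof}

\section{Proof for the Error}\label{app:gauss}

\begin{proof}[Proof of Theorem \ref{theo:gauss}]
Let $\mathcal{L}=\frac12\Delta+b_N\cdot\nabla$, so that $\mu_N(\mathcal{L}\varphi)=0$ for $\varphi\in C^2(\Theta)$. By Theorem \ref{theo:drift} and Lemma \ref{lem:depth}, $b_N=N_e\nabla\ell+o(\sqrt N)$ uniformly, and $cN\leq N_e\leq CN$. It suffices to consider large $N$.

Put $V=\ell(\theta_\star)-\ell$, so that $V\geq c|\theta-\theta_\star|^2$. Let $r(\theta)$ be $\sqrt N$ times the distance from $\theta$ to the finite set of critical points. By (A3), $cr\leq\sqrt N|\nabla\ell|\leq Cr$. Hence, for some $c_1,C_1>0$,
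$$
\mathcal{L}(NV)\leq N(C_1-c_1r^2).
$$

We modify $NV$ near each critical point $z\neq\theta_\star$. There $\nabla^2\ell$ has an eigenvalue $\alpha>0$, with unit eigenvector $e$. Put $t=\sqrt N\,e\cdot(\theta-z)$ and $f_z=\chi_z\sqrt{1+t^2}$. Here $\chi_z$ is a fixed smooth cut-off, equal to one near $z$ and supported in a small ball about $z$. Everywhere,
$$
|f_z|+|\nabla f_z|\leq C\sqrt N,\qquad|\mathcal{L}f_z|\leq CN(1+r).
$$
For fixed $R$ and large $N$, on $\{\sqrt N|\theta-z|\leq R\}$,
$$
\frac{\mathcal{L}f_z}{N}=\frac{1}{2(1+t^2)^{3/2}}+\frac{N_e}{N}\frac{\alpha t^2}{\sqrt{1+t^2}}+o(1)\geq c_2,
$$
where $c_2>0$ does not depend on $R$.

Set $G=NV-K\sum_zf_z$, with $K=(C_1+1)/c_2$. Choose $R$ so large that the term $-c_1r^2$ dominates when $r\geq R$. For large $N$ we then have $\mathcal{L}G\leq-cN(1+r^2)$ outside the ball $\mathsf{B}=\{\sqrt N|\theta-\theta_\star|\leq R\}$. Also $|\nabla G|^2\leq CN(1+r^2)$. For a small fixed $a>0$ it follows that
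$$
\mathcal{L}e^{aG}=ae^{aG}\big(\mathcal{L}G+\tfrac a2|\nabla G|^2\big)\leq-cNe^{aG}\quad\text{outside }\mathsf{B}.
$$
On $\mathsf{B}$ we have $G\leq C$ and $\mathcal{L}e^{aG}\leq CN$. Integrating against $\mu_N$ gives $\mu_N(e^{aG})\leq C$. Since $G\geq cN|\theta-\theta_\star|^2$ for large $N$, this is the first claim.

The laws of $u=\sqrt N(\theta-\theta_\star)$ are therefore tight, and all moments are uniformly integrable. By (F1), $\sigma^2$ is a uniform limit of continuous functions. So $N_e/N\to\alpha_\star=1/(1+\sigma^2(\theta_\star))$, uniformly for bounded $u$. Apply $\mu_N(\mathcal{L}\varphi)/N=0$ to $\varphi=e^{\mathrm{i}w\cdot u}$ times a fixed cut-off about $\theta_\star$. The characteristic function $\phi$ of any limit point then satisfies
$$
\tfrac12|w|^2\phi(w)+\alpha_\star Jw\cdot\nabla\phi(w)=0 .
$$
Thus $\phi(w)\exp\{w^\top J^{-1}w/(4\alpha_\star)\}$ is constant along the curves $s\mapsto e^{-sJ}w$. These curves tend to zero, so the constant is one, and the limit is $\mathcal{N}(0,J^{-1}/(2\alpha_\star))$. The last claim follows from uniform integrability and Theorem \ref{theo:limit}.
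\end{proof}

\end{document}
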